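\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\brend}{\hfill $\triangleleft$}

\title{Efficient omnibus tests of graph homogeneity,\\ and a smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a single test of the Erd\H{o}s--R\'enyi hypothesis can match the error exponents of the best tests for the individual graphon alternatives. We construct a test that is Bahadur efficient at every alternative and Hodges--Lehmann efficient at every Lipschitz alternative with values in $(0,1)$. The smoothness condition is sharp: every test has lower Hodges--Lehmann efficiency zero at some graphon that is H\"older continuous of all orders below one. For $d$-dimensional latent positions the threshold is at smoothness $d$. The main tool is a dimension-free entropy inequality for mixtures of product measures, which also gives Stein's lemma for graphons and applies to block model and other low rank hypotheses. For analytic graphons the optimal exponent is an explicit multiple of $n\log n$, and the four-cycle test may attain only half of it.
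\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that we observe a graph $G_n$ on $n$ nodes, generated by an unknown graphon $W$, and that we want to test whether $W$ is constant. The quasirandomness theorem of Chung, Graham and Wilson~\cite{CGW} leads to omnibus tests for this problem, that is, to tests that are consistent against all alternatives; see~\cite{FR,CDB,Gr}. Consistency does not tell us how much is lost by not knowing the alternative. Gr\"ubel~\cite[Section 6]{Gr} proposes to compare such tests by transferring the efficiency concepts of Bahadur, Pitman, and Hodges and Lehmann to graphons, in analogy with the results for permutation patterns in~\cite{BG}. Here we ask whether an omnibus test has to lose anything at all.

For independent samples the answer is classical. Hoeffding~\cite{Ho65} and Tusn\'ady~\cite{Tu} constructed tests with optimal error exponents at all alternatives. Hodges--Lehmann optimality, which concerns the type II error at a fixed level, is even shared by most of the familiar omnibus tests~\cite{KK}. For graphs the Bahadur part of this theory carries over, but the Hodges--Lehmann part changes completely. Type II errors are now caused by latent positions that gather where $W$ is nearly constant, and the order of the exponent depends on $W$. It is $n$ for block models and $n\log n$ for analytic graphons.

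Our main result determines how much smoothness an efficient omnibus test requires. Consider graphons with values in $(0,1)$ and latent positions in $[0,1]^d$. There is a test that is Hodges--Lehmann efficient at all such alternatives of H\"older smoothness $s$ if and only if $s\ge d$. In the usual case $d=1$ the critical class is that of the Lipschitz graphons. The test can be chosen to be Bahadur efficient at all alternatives as well, and to have the limiting null distribution and local power of any given test. Below the threshold, every test has lower efficiency zero at some alternative.

The test combines likelihood ratio tests over a net of $e^{O(n)}$ alternatives, so each of them has to be run at an exponentially small level. The likelihood ratios are integrals over $n$ latent positions, and we have no general formula for their size. We show that the reduction of the level is harmless by means of an approximate triangle inequality for relative entropy. It holds for arbitrary mixtures of product measures whose parameters stay away from $0$ and $1$.

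Earlier optimality results for homogeneity tests concern detection boundaries and local power, mainly in block models; see~\cite{BM,JKL}, and~\cite{Dan} for two samples. Large deviation principles are known at speed $n^2$ for homogeneous graphs and block models~\cite{CV,GP}, and at speed $n$ for general graphons~\cite{GP}. These do not resolve the intermediate speeds that are relevant here. Smoothness one is also a critical value in graphon estimation~\cite{GLZ}, where the cost of learning the function meets that of learning the positions.

Section~\ref{sec:background} contains notation and the entropy inequality. In Section~\ref{sec:results} we prove Stein's lemma for graphons, the two halves of the threshold result (Theorems~\ref{thm:efficient} and~\ref{thm:impossible}), and an extension to other hypotheses. In Section~\ref{sec:families} we compute the optimal exponents for two families and evaluate the omnibus test of~\cite{Gr}. We end with some open questions.

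\section{Background and tools}\label{sec:background}

We use Hoeffding's inequalities~\cite{Ho63} and the bounded differences inequality~\cite[Theorem 6.2]{BLM} without further reference. The letter $C$ denotes constants that do not depend on $n$, and $\lambda$ is Lebesgue measure.

\subsection{Random graphs}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To obtain $G_n$ we choose independent uniform positions $U_1,\ldots,U_n$ and then join the pairs $\{i,j\}$ independently with probabilities $W(U_i,U_j)$. We write $P_W$ for the distribution of $G_n$, suppressing $n$, and $P_p$ if $W\equiv p$. The hypothesis is
\[
H_0:\ G_n \text{ has distribution } P_p \text{ for some } p\in(0,1).
\]
An \emph{alternative} is a graphon that is not almost everywhere constant. Let $\cW_0$ be the set of graphons with values in $[c,1-c]$ for some $c>0$. Graphons with positions in $[0,1]^d$ are included by composing with a fixed measure preserving map from $[0,1]$ to $[0,1]^d$.

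Let $M$ be the adjacency matrix of $G_n$, $J$ the all-ones matrix, and $\|\cdot\|$ the spectral norm. If the edges are independent, with a symmetric probability matrix $w\in[0,1]^{n\times n}$, then
\begin{equation}\label{eq:norm}
P\bigl(\|M-w\|>5\sqrt t\,\bigr)\le e^{-t}\qquad\text{for all } t\ge n .
\end{equation}
Indeed, for a unit vector $u$ the event $|u^{T}(M-EM)u|>2\sqrt t$ has probability at most $2e^{-4t}$. The norm is at most twice the maximum over a net of $9^n$ unit vectors, and the diagonal of $w$ contributes at most~$1$.

We call a class of graphons \emph{small} if there are $a,c>0$ such that all its members take values in $[c,1-c]$ and, for $0<\eps\le1$, it contains an $\eps$-net for the supremum norm with at most $\exp(a\eps^{-2})$ elements. Finite unions of small classes are small.

For $s=m+\gamma$, with $m\in\mathbb N_0$ and $0<\gamma\le1$, let $\cH^s_d$ be the Banach space of symmetric functions on $[0,1]^d\times[0,1]^d$ whose derivatives up to order $m$ are H\"older continuous with exponent $\gamma$. Thus $\cH^1_1$ consists of the Lipschitz kernels. Bounded subsets of $\cH^s_d$ have $\eps$-nets of size $\exp(O(\eps^{-2d/s}))$; see~\cite[Theorem 2.7.1]{VW}. Hence the elements of $\bigcup_d\cH^d_d$ with values in $(0,1)$ form a countable union of small classes.

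\subsection{Efficiency}

Let $K(P,Q)=E_P\log(dP/dQ)$ be the relative entropy, and let $h(r,w)$ be its value for Bernoulli distributions with parameters $r$ and $w$. For functions $\chi$ with values in $[0,1]$, data processing gives
\begin{equation}\label{eq:basic}
K(P,Q)\ \ge\ (E_P\chi)\log(1/E_Q\chi)-\log 2 .
\end{equation}

Fix $\alpha\in(0,1)$. For a sequence $\phi=(\phi_n)$ of possibly randomized tests let $\beta_n(\phi,W)=1-E_W\phi_n$. Let $\beta_n^*(W)$ be the minimum of this error over all tests with $\sup_pE_p\phi_n\le\alpha$; the minimizing test may depend on $W$. The \emph{lower Hodges--Lehmann efficiency} of $\phi$ is
\[
e(\phi,W):=\liminf_{n\to\infty}\frac{\log\beta_n(\phi,W)}{\log\beta_n^*(W)} .
\]
We call $\phi$ \emph{Hodges--Lehmann efficient} at $W$ if $e(\phi,W)\ge1$. For tests of level $\alpha$ this means that the ratio tends to~$1$.

The $p$-value $L_n$ of a statistic $S_n$ is $\sup_pP_p(S_n\ge s)$, evaluated at the observed value $s$. For an alternative $W$ put $\bar p=\iint W$ and $I(W)=\iint h(W,\bar p)$. Under $P_W$ we always have
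\begin{equation}\label{eq:bahadur}
-\log L_n\ \le\ \tbinom n2\bigl(I(W)+o_P(1)\bigr).
\end{equation}
To see this, put $m=\binom n2$ and let $\ell_n$ be the log-likelihood ratio with respect to $P_{\bar p}$, given the positions. Its $m$ summands have finite variance and are independent for disjoint edges, so $\ell_n/m\to I(W)$ in probability. For $\eta>0$ it follows that
\[
P_W\bigl(L_n\le e^{-m(I(W)+2\eta)}\bigr)\le P_W\bigl(\ell_n>m(I(W)+\eta)\bigr)+e^{-m\eta}\to0 .
\]
We call $(S_n)$ \emph{Bahadur efficient} at $W$ if equality holds in~\eqref{eq:bahadur}.

\subsection{Quasirandomness and linear speed}

Let $t(H,G)$ be the proportion of injective maps from the nodes of $H$ to those of $G$ that preserve edges. For a probability density $g$ on $[0,1]$ put
\[
t(H,W,g)=\int\prod_{\{i,j\}\in E(H)}W(x_i,x_j)\prod_i g(x_i)\,dx_i .
\]
If $F$ is a continuous function of finitely many subgraph densities, we define $F(G)$ and $F(W,g)$ accordingly. Let $\omega_F(W)$ be the supremum of $\lambda(g>0)$ over all $g$ with $F(W,g)=0$, where $\sup\emptyset=0$. The next lemma is close to the upper bound at speed $n$ in~\cite{GP}. We include a proof of the form that we need.

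\begin{lemma}\label{lem:linear}
If $\eta_n\to0$ then $\limsup_n n^{-1}\log P_W(|F(G_n)|\le\eta_n)\le\log\omega_F(W)$.
\end{lemma}

\begin{proof}
Write $-a$ for the left hand side; we may assume that $a<\infty$. For $j\ge2$ choose a step graphon $W_j$ with $\|W-W_j\|_1\le\delta_j$, where $\delta_j<1/j$ is such that $h(1/j,\delta_j)>2a+2$. By Hoeffding's inequality for $U$-statistics, the average of $|W-W_j|$ over the pairs of positions exceeds $1/j$ with probability $O(e^{-(a+1)n})$. Given the positions, the relevant densities $t(H,G_n)$ are within $1/j$ of their means, except with probability $O(e^{-c_jn^2})$. Outside these events $|t(H,G_n)-t(H,W_j,\hat g)|\le C/j$ for large $n$, where $\hat g$ is the histogram of the positions on the steps of $W_j$.

The histogram has polynomially many values $g$, each with probability at most $\exp(-n\int g\log g)$. Hence there are densities $g_j$ with $\int g_j\log g_j\le a+1/j$ and $F(W_j,g_j)\to0$. The entropy bound makes these densities, and their tensor powers, uniformly integrable. Along a subsequence $g_j$ converges weakly in $L^1$ to a density $g$, and the tensor powers converge too, as is seen on product sets. It follows that $F(W,g)=0$. Lower semicontinuity and Jensen's inequality now give $a\ge\int g\log g\ge-\log\lambda(g>0)$.
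\end{proof}

Our main example is $F_0=t(C_4,\cdot)-t(K_2,\cdot)^4$, with $C_4$ the four-cycle and $K_2$ the edge. By~\cite{CGW} it vanishes exactly at the constant graphons. Therefore $\omega_{F_0}(W)$ equals
\[
\omega(W):=\sup\{\lambda(S):\ W\text{ is almost everywhere constant on }S\times S\},
\]
which is less than $1$ for every alternative. For the sets $B_n=\{G:|F_0(G)|\le n^{-1/3}\}$ of graphs on $n$ nodes, bounded differences and the lemma give
\begin{equation}\label{eq:Bn}
\sup_pP_p(B_n^c)\le4e^{-n^{4/3}/C},\qquad \limsup_{n\to\infty} \frac1n\log P_W(B_n)\le\log\omega(W).
\end{equation}

\subsection{An entropy inequality for mixtures}

In this subsection $P$ is a product of $m$ Bernoulli distributions with parameters $p_i\in(0,1)$. Further, $Q=\int P_w\,\pi(dw)$ is a mixture of such products, where $\pi$ is any distribution on $[c,1-c]^m$.

\begin{theorem}\label{thm:entropy}
For every $\eps>0$ there is a constant $C$, depending only on $\eps$ and $c$, such that for all distributions $R$ on $\{0,1\}^m$,
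\[
K(P,Q)\ \le\ (1+\eps)\,K(R,Q)+C\,K(R,P).
\]
\end{theorem}

The proof uses a sequential coupling as in Marton's proof of the blowing-up lemma~\cite{Ma}. A counterpart for Gaussian location mixtures follows from a convexity theorem of Chen~\cite{Ch}.

\begin{proof}
We first note that, for $r,r'\in[0,1]$ and $w\in[c,1-c]$,
\begin{equation}\label{eq:scalar}
h(r',w)\le(1+\eps)\,h(r,w)+C_1(r-r')^2 ,
\end{equation}
with $C_1=C_1(\eps,c)$. In fact $h(r,w)=(r-w)^2g(r,w)$, where $g$ is positive and continuous on this compact range. If $|r-r'|$ is below a suitable constant then $g(r',w)\le\sqrt{1+\eps}\,g(r,w)$, and we use $(r'-w)^2\le\sqrt{1+\eps}\,(r-w)^2+C(r-r')^2$. Otherwise it suffices that $h$ is bounded.

Let $Y$ have distribution $R$. Given $Y=y$, choose $w$ from the posterior distribution $P_w(y)\pi(dw)/Q(y)$. Let $\pi'$ be the resulting distribution of $w$, and put
\[
r_i=\Pr(Y_i=1\mid w,Y_{<i}),\qquad \rho_i=\Pr(Y_i=1\mid Y_{<i})=E[r_i\mid Y_{<i}] .
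\]
The pair $(w,Y)$ has density $R(y)/Q(y)$ with respect to $\pi(dw)P_w(y)$. The chain rule therefore gives
\begin{equation}\label{eq:chain}
K(R,Q)=K(\pi',\pi)+\sum_iE\,h(r_i,w_i),\qquad K(R,P)=\sum_iE\,h(\rho_i,p_i).
\end{equation}

We now modify $Y$ coordinate by coordinate, using independent uniform variables $\xi_i$ that are independent of $(w,Y)$. If $\rho_i>p_i$, a value $Y_i=1$ is changed to $0$ with probability $1-p_i/\rho_i$. If $\rho_i<p_i$, a value $0$ is changed to $1$ with probability $1-(1-p_i)/(1-\rho_i)$. Call the result $X$. Then $\Pr(X_i=1\mid Y_{<i},\xi_{<i})=p_i$, and $X_{<i}$ is a function of $(Y_{<i},\xi_{<i})$. Thus $X$ has distribution $P$.

Let $r_i'=\Pr(X_i=1\mid w,Y_{<i},\xi_{<i})$. We compare the distribution of $(w,X)$ with $\pi(dw)P_w(x)$. Data processing, the chain rule and the convexity of $h(\cdot,w_i)$ lead to
\begin{equation}\label{eq:chain2}
K(P,Q)\le K(\pi',\pi)+\sum_iE\,h(r_i',w_i).
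\end{equation}
If $\rho_i>p_i$ then $r_i'=r_ip_i/\rho_i$. As $r_i^2\le r_i$, this implies
\[
E\bigl[(r_i-r_i')^2\mid Y_{<i}\bigr]\le\frac{(\rho_i-p_i)^2}{\rho_i}\le2\int_{p_i}^{\rho_i}\frac{\rho_i-t}{t(1-t)}\,dt=2h(\rho_i,p_i).
\]
The same final bound holds for $\rho_i<p_i$, by exchanging $0$ and $1$. Inserting~\eqref{eq:scalar} into~\eqref{eq:chain2} and using~\eqref{eq:chain} proves the assertion with $C=2C_1$.
\end{proof}

\begin{corollary}\label{cor:stein}
Let $D=K(P,Q)$, $f=\log(Q/P)$ and $0<\eps<1$. There are constants $\kappa=\kappa(\eps,c)>0$ and $C=C(\eps,c,\alpha)$ with the following properties.

{\rm(a)} $P\bigl(f\ge-(1-\eps)D\bigr)\le e^{-\kappa D}$.

{\rm(b)} Every test with $E_P\phi\le\alpha$ satisfies $E_Q(1-\phi)\ge e^{-(1+\eps)D-C}$.
\end{corollary}

\begin{proof}
(a) Suppose that the event has probability $e^{-t}>0$, and let $R$ be $P$ conditioned on it. Then $K(R,P)=t$ and $K(R,Q)=t-E_Rf\le t+(1-\eps)D$. The theorem gives $\eps^2D\le(2+C)t$.

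(b) We have $E_Pf=-D$ and $E_Pf^+\le E_Pe^f=1$. For any $\delta\in(0,1)$, part (a) yields
\[
E_P|f+D|=2E_P(f+D)^+\le2\bigl(\delta D+De^{-\kappa(\delta,c)D}+1\bigr).
\]
Hence $P(f<-(1+\eps)D)\le(1-\alpha)/2$ if $D\ge D_0(\eps,c,\alpha)$. In this case $E_P[(1-\phi)e^f]\ge\frac12(1-\alpha)e^{-(1+\eps)D}$. For $D<D_0$ we use~\eqref{eq:basic}.
\end{proof}

\section{Main results}\label{sec:results}

We begin with the best error that can be achieved if the alternative is known. Let
\[
D_n(W):=\inf_{0<p<1}K(P_p,P_W).
\]
The following version of Stein's lemma needs no smoothness, and it holds whatever the growth rate of $D_n(W)$ may be.

\begin{theorem}\label{thm:stein}
For every alternative $W\in\cW_0$ and every $\alpha\in(0,1)$,
\[
\lim_{n\to\infty}\frac{-\log\beta_n^*(W)}{D_n(W)}=1,\qquad
\lim_{n\to\infty}\frac{D_n(W)}{n}=-\log\omega(W)\in(0,\infty].
\]
\end{theorem}

\begin{proof}
If $W=p$ on $S\times S$ then $P_W\ge\lambda(S)^nP_p$. Hence $D_n(W)\le-n\log\omega(W)$. The matching asymptotic lower bound follows from~\eqref{eq:basic} and~\eqref{eq:Bn}. This proves the second statement.

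Corollary~\ref{cor:stein}(b), applied to every $p$, gives $-\log\beta_n^*(W)\le(1+\eps)D_n(W)+C$. For the converse let $\hat P(G)=\max_{0\le p\le1}P_p(G)$. The maximum is attained at the edge density of $G$, which has at most $n^2$ values, so $\sum_G\hat P(G)\le n^2$. Consider the acceptance region
\[
A_n(W,\eps)=\bigl\{G:\ P_W(G)\le e^{-(1-\eps)D_n(W)}\hat P(G)\bigr\}.
\]
For each $p$, every graph outside this set has $\log(P_W/P_p)\ge-(1-\eps)K(P_p,P_W)$. With Corollary~\ref{cor:stein}(a) we obtain
\begin{equation}\label{eq:region}
\sup_pP_p\bigl(A_n(W,\eps)^c\bigr)\le e^{-\kappa D_n(W)},\qquad
P_W\bigl(A_n(W,\eps)\bigr)\le n^2e^{-(1-\eps)D_n(W)} .
\end{equation}
As $D_n(W)$ grows at least linearly, this completes the proof.
\end{proof}

The first bound in~\eqref{eq:region} allows us to use exponentially many of these tests at once. We attach them to a given statistic $T_n$, in the manner of the power enhancement principle of~\cite{FLY}.

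\begin{theorem}\label{thm:efficient}
Let $\cF$ be a countable union of small classes, and let $(T_n)$ be any sequence of statistics. Then there are statistics $S_n\ge\min(T_n,n)$ with the following properties.

{\rm(a)} $\sup_pP_p\bigl(S_n\ne\min(T_n,n)\bigr)\le e^{-n}$ for all large $n$.

{\rm(b)} For any fixed critical value, the test based on $S_n$ is Hodges--Lehmann efficient at every alternative in $\cF$, and at every alternative $W\in\cW_0$ with $\omega(W)>0$.

{\rm(c)} $(S_n)$ is Bahadur efficient at every alternative.

\noindent In particular, $\cF$ may consist of all graphons in $\bigcup_d\cH_d^d$ with values in $(0,1)$.
\end{theorem}

\begin{proof}
Write $\cF$ as an increasing union of small classes $\cF_j$, $j\ge2$, with constants $a_j,c_j$. Let $\cN_{j,n}\subset\cF_j$ be an $n^{-1/2}$-net with at most $e^{a_jn}$ elements. Call $V\in\cN_{j,n}$ \emph{active} if $\kappa(1/j,c_j)D_n(V)\ge(a_j+j)n$, and put
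\[
A_n=B_n\cap\bigcap_{j\ge2}\ \bigcap_{V\in\cN_{j,n}\text{ active}}A_n(V,1/j).
\]
Next, let $k=\lceil\sqrt n\,\rceil$. Let $\tilde P(G)$ be the maximal likelihood of $G$ over all assignments of the nodes to $k$ blocks and all edge probabilities for the pairs of blocks. With $\Lambda_n=\log(\tilde P/\hat P)\ge0$ we define
\[
S_n=\min(T_n,n)\ \text{ on }A_n,\qquad S_n=n+\Lambda_n\ \text{ on }A_n^c .
\]

(a) By~\eqref{eq:Bn} and~\eqref{eq:region}, $P_p(A_n^c)\le4e^{-n^{4/3}/C}+\sum_{j\ge2}e^{-jn}$ for all $p$.

(b) For large $n$ the acceptance region is contained in $A_n$. If $\omega(W)>0$, the assertion follows from $A_n\subset B_n$, \eqref{eq:Bn} and Theorem~\ref{thm:stein}.

Suppose then that $W\in\cF_j$ and $\omega(W)=0$, so that $D_n(W)/n\to\infty$. Choose $V\in\cN_{j,n}$ with $\|V-W\|_\infty\le n^{-1/2}$. There is a constant $b_j$ such that
\[
\sum_GP_V(G)^jP_W(G)^{1-j}\le e^{b_jn},
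\]
and likewise with $V$ and $W$ exchanged. Indeed, by the joint convexity of $u^jv^{1-j}$ we may condition on common positions, and then each pair of nodes contributes a factor $1+O(1/n)$. H\"older's inequality gives
\begin{equation}\label{eq:transfer}
E_W\chi\le e^{b_jn}(E_V\chi)^{1-1/j}\qquad\text{for } 0\le\chi\le1,
\end{equation}
again also with $V$ and $W$ exchanged. The variational inequality for relative entropy gives
\[
K(P_p,P_W)-K(P_p,P_V)=E_p\log(P_V/P_W)\le\frac1j\bigl(K(P_p,P_W)+b_jn\bigr).
\]
Hence $D_n(V)\ge(1-1/j)D_n(W)-b_jn$, and $V$ is active for all large $n$. From~\eqref{eq:region} and~\eqref{eq:transfer} we now get
\[
-\log P_W(A_n)\ \ge\ (1-1/j)^3D_n(W)-2b_jn-2\log n .
\]
Since $j$ may be taken arbitrarily large, Theorem~\ref{thm:stein} yields the assertion.

(c) We adapt the argument of~\cite{Ho65,Tu}. The maximizing parameters in $\tilde P$ are determined by the assignment and the edge counts of the pairs of blocks. Therefore
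\[
E_pe^{\Lambda_n}\le\sum_G\tilde P(G)\le k^nn^{2k^2},
\]
and $\sup_pP_p(S_n\ge n+u)\le e^{-u+O(n\log n)}$, uniformly in $u>0$. Under an alternative $W$ we have $P_W(A_n)\to0$ by~\eqref{eq:Bn}. Let $W_j$ be the average of $W$ over the dyadic squares of side $2^{-j}$. Assigning the nodes to blocks according to their positions, we see from the law of large numbers that $\Lambda_n\ge\binom n2(I(W_j)-o_P(1))$. Finally, $I(W_j)\to I(W)$ by bounded convergence. This gives equality in~\eqref{eq:bahadur}.
\end{proof}

\begin{remark}[Level and local power]
Let $T_n$ be one of the statistics in~\cite{Gr}. By (a), $S_n=T_n$ with probability tending to $1$, under the hypothesis and under all contiguous alternatives. The critical values and the limiting local power, on which Pitman efficiency is based, are therefore unchanged. The proof also shows that the test with acceptance region $A_n$ is itself Hodges--Lehmann efficient on $\cF$, although its level is eventually at most $e^{-n}$.\brend
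\end{remark}

We now show that no smaller order of smoothness will do. The random signs in the proof are a standard device in minimax testing~\cite{IS}. Here they must have two effects: they deceive the given test, and they make the alternative much easier to detect for a test that knows them.

\begin{theorem}\label{thm:impossible}
Let $d\in\mathbb N$, and let $\phi$ be any test sequence with $\limsup_nE_p\phi_n<1$ for all $p\in(0,1)$. Then there is an alternative $W\in\bigcap_{s<d}\cH^s_d$, with values in $(0,1)$, such that $e(\phi,W)=0$.
\end{theorem}

\begin{proof}
In the Fr\'echet space $\bigcap_{s<d}\cH_d^s$ take the closure of the set of smooth functions that are constant near the origin. Its elements with values in $(0,1)$ form a relatively open subset $\cX$, which is a Baire space. The constants are nowhere dense in $\cX$. For fixed $n$, both $\beta_n(\phi,W)$ and $\beta_n^*(W)$ are Lipschitz functions of $W$ in the supremum norm. Hence the sets
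\[
O_j=\bigl\{W\in\cX:\ \beta_n(\phi,W)^j>\beta_n^*(W)\ \text{ for some }n\ge j\bigr\}
\]
are open. On their intersection $e(\phi,W)=0$, so it suffices to show that each $O_j$ is dense.

Let $W_0\in\cX$ be smooth and equal to $p$ on $B\times B$, where $B$ is a cube at the origin. Put
\[
\theta=n^{-1/2}\log n,\qquad N=\bigl\lceil(n^{1/2}\log^2n)^{1/d}\bigr\rceil^d ,
\]
and divide $[0,1]^d$ into $N$ congruent cubes. Choose a smooth function $\psi$ on $\mathbb R^d$ with $0<\psi\le1$ in the open unit cube and $\psi=0$ elsewhere. Let $\psi_a$ be its rescaled copy on cube $a$. With independent uniform signs $\sigma_{ab}=\sigma_{ba}$, $a<b$, we define
\[
W_\sigma(x,y)=W_0(x,y)+\theta\sum_{a\ne b}\sigma_{ab}\,\psi_a(x)\psi_b(y).
\]
The perturbation vanishes near the origin. Its norm in $\cH^s_d$ is $O(\theta N^{s/d})$, which tends to $0$ for $s<d$. Thus $W_\sigma\to W_0$ in $\cX$, uniformly in $\sigma$. We claim that, for some $C_0$ and every $\Gamma$,
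\begin{equation}\label{eq:two}
E_\sigma\,\beta_n(\phi,W_\sigma)\ge e^{-C_0n},\qquad E_\sigma\,\beta_n^*(W_\sigma)\le e^{-\Gamma n}
\end{equation}
for all large $n$. With $\Gamma>jC_0$, Jensen's inequality then provides a $\sigma$ with $W_\sigma\in O_j$, as required.

For the first bound, fix positions $x\in B^n$, of which $n_a$ lie in cube $a$. Let $Q_x$ be the distribution of the graph, averaged over $\sigma$. It is a product over the pairs of cubes. For $a<b$ the corresponding factor has density $L=(L_++L_-)/2$ with respect to $P_p$, where
\[
L_\pm=\prod_e\Bigl(1\pm\theta_e\frac{1_e-p}{p(1-p)}\Bigr),\qquad 0\le\theta_e\le\theta .
\]
Here $e$ runs over the $n_an_b$ pairs between the two cubes, and $1_e$ is the edge indicator. Put $u=\sum_e\theta_e^2$. Then $L\ge\sqrt{L_+L_-}\ge e^{-Cu}$, so that $-E_p\log L\le Cu$. If $u\le1$, the same lower bound on $L$ gives
\[
-E_p\log L=E_p(L-1-\log L)\le CE_p(L-1)^2\le C\Bigl(\cosh\frac{u}{p(1-p)}-1\Bigr).
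\]
In both cases $-E_p\log L\le Cu^2$, and hence $K(P_p,Q_x)\le C\theta^4\sum_{a<b}n_a^2n_b^2$. As $N\le n$, the average of this bound over $x\in B^n$ is at most $C\theta^4n^4/N^2\le Cn$. All positions lie in $B$ with probability $\lambda(B)^n$. By convexity it follows that $K(P_p,E_\sigma P_{W_\sigma})\le Cn$, and~\eqref{eq:basic} gives the first part of~\eqref{eq:two}.

For the second bound we construct a test that depends on $\sigma$. For arbitrary positions $x$ let $z_x$ be the vector $(W_\sigma(x_i,x_l))_{i<l}$, centered so that its entries sum to $0$. Call $x$ \emph{visible} if $|z_x|^2\ge v:=n\log^{3/2}n$. Regarding a graph as its vector of edge indicators, we reject if
\[
\langle z_x,G\rangle\ge|z_x|^2/2\quad\text{for some visible }x .
\]
Divide the space of positions into $n^{2dn}$ boxes of side $n^{-2}$, and choose a visible $x$ in every box that contains one. The Lipschitz constant of $W_\sigma$ is $O(n)$, so within a box both sides of the inequality vary by $O(n)=o(v)$. Rejection therefore implies $\langle z_x,G\rangle\ge|z_x|^2/4$ for a chosen $x$. Under any element of $H_0$ the left hand side has mean $0$. The level is thus at most $n^{2dn}e^{-v/8}$, which tends to $0$. If the true positions $x$ are visible, then $\langle z_x,G\rangle$ has conditional mean $|z_x|^2$, and the test accepts with probability at most $e^{-v/2}$.

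It remains to bound the probability, over both $\sigma$ and $x$, that $x$ is not visible. Let $m_a=\sum_i\psi_a(x_i)^2$. For $\delta>0$ call cube $a$ \emph{heavy} if $m_a\ge\delta n/N$. The other cubes contain at most $n/2$ positions with $\sum_a\psi_a(x_i)^2>2\delta$. So at least $n/2$ positions lie in heavy cubes or in the set $\{\sum_a\psi_a^2\le2\delta\}$. The probability that there are fewer than $\delta N$ heavy cubes is therefore at most
\[
2^N2^n\bigl(\delta+\lambda\{y\in[0,1]^d:\psi(y)^2\le2\delta\}\bigr)^{n/2}.
\]
We fix $\delta$ so small that this is at most $e^{-2\Gamma n}$.

Now suppose that $x$ has at least $\delta N$ heavy cubes, and let $q\in[0,1]$. Consider the sum of $(W_\sigma(x_i,x_l)-q)^2$ over the pairs between two heavy cubes $a\ne b$. Its two values, for $\sigma_{ab}=\pm1$, add up to at least $2\theta^2m_am_b$. It is thus at least $(\theta\delta n/N)^2$ with probability at least $1/2$, independently for at least $\delta^2N^2/3$ pairs of cubes. Except with probability $e^{-\delta^2N^2/24}$, this happens for at least a quarter of these pairs, and then
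\[
\sum_{i<l}\bigl(W_\sigma(x_i,x_l)-q\bigr)^2\ \ge\ \frac{\delta^4}{12}\,n\log^2n .
\]
The minimum of the left hand side over $q\in\{0,1/n,\ldots,1\}$ is at most $|z_x|^2+1$. Altogether, for large $n$,
\[
E_\sigma\,\beta_n^*(W_\sigma)\le e^{-v/2}+e^{-2\Gamma n}+(n+1)e^{-\delta^2N^2/24}.
\]
Since $N^2/n\to\infty$, the second part of~\eqref{eq:two} follows.
\end{proof}

The positive result is not confined to homogeneity. Fix $r\in\mathbb N$ and $c>0$. For each $n$ let $\cP_n$ be any nonempty set of symmetric $n\times n$ matrices of rank at most $r$, with entries in $[c,1-c]$. Consider the hypothesis that the edges are independent, with a probability matrix from $\cP_n$. This covers block models, their degree corrected and mixed membership variants, and dot product graphs, with the node attributes treated as parameters. In the next theorem and the remark following it, $\beta_n^*$ refers to this hypothesis.

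\begin{theorem}\label{thm:lowrank}
Let $\cF$ be a countable union of small classes. There are tests $\phi_n$ of $\cP_n$, with level at most $e^{-n}$, such that for all $W\in\cF$ and $\eps>0$,
\[
-\log\beta_n(\phi,W)\ \ge\ -(1-\eps)\log\beta_n^*(W)-O(n).
\]
They are thus Hodges--Lehmann efficient at all $W\in\cF$ with $-n^{-1}\log\beta_n^*(W)\to\infty$.
\end{theorem}

\begin{proof}
We use the nets from the proof of Theorem~\ref{thm:efficient}. Fix $j\ge4$, $\eps=1/j$, $V\in\cN_{j,n}$ and $t\ge n$. Constants may depend on $j$, but not on $V$ or $t$. Put $\Delta=\max(t,-\log\beta_n^*(V))$, and let $w=(V(U_i,U_l))_{i,l}$.

Let $\Xi\subset\cP_n$ be a maximal $\sqrt n$-separated set for the Frobenius norm. For $\xi\in\Xi$ let $q_\xi$ be the probability of the event $\|w-\xi\|\le11\sqrt\Delta$. Let $Q_\xi$ be the distribution of $G_n$ given this event, and let $\beta_\xi$ be the type II error under $Q_\xi$ of the optimal test against $V$.

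Two matrices $\xi$ that satisfy this condition for the same $w$ differ by a matrix of rank at most $2r$ and Frobenius norm $O(\sqrt\Delta)$. The matrices of rank at most $2r$ and Frobenius norm $1$ have $\delta$-nets of size $(9/\delta)^{2r(2n+1)}$; see~\cite[Lemma 3.1]{CP}. Hence at most $N=(C\Delta/n)^{Cn}\le e^{\eps\Delta+C'n}$ of the events can occur simultaneously, and
\begin{equation}\label{eq:overlap}
\sum_\xi q_\xi\le N,\qquad\sum_\xi q_\xi\beta_\xi\le N\beta_n^*(V).
\end{equation}

We apply Corollary~\ref{cor:stein} to the product measure $P_\xi$ and the mixture $Q_\xi$. Let $A_\xi=\{f<-(1-\eps)D\}$ if $q_\xi>0$ and $\kappa D\ge t$, and let $A_\xi$ consist of all graphs otherwise. Then $P_\xi(A_\xi^c)\le e^{-t}$ and, for $q_\xi>0$,
\[
Q_\xi(A_\xi)\le e^{t/\kappa}e^{-(1-\eps)D}\le e^{Ct}\beta_\xi^{1-2\eps}.
\]
Let $A(V)$ be the union of the sets $A_\xi\cap\{\|M-\xi\|\le6\sqrt t\}$, $\xi\in\Xi$. By~\eqref{eq:norm}, \eqref{eq:overlap} and H\"older's inequality,
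\[
P_V(A(V))\le e^{-\Delta}+\sum_\xi q_\xi Q_\xi(A_\xi)\le e^{-\Delta}+e^{Ct}N\beta_n^*(V)^{1-2\eps}\le e^{C't}\beta_n^*(V)^{1-3\eps}.
\]

Every matrix in $\cP_n$ is within Frobenius distance $\sqrt n$ of some $\xi\in\Xi$. Its likelihood ratio with respect to $P_\xi$ then has second moment at most $e^{Cn}$. By~\eqref{eq:norm} and the Cauchy--Schwarz inequality, $A(V)^c$ has null probability at most $e^{-t}+e^{-t/2+Cn}$. We take $t=t_jn$, with $t_j$ so large that this is at most $e^{-(a_j+j)n}$. The test accepts on the intersection of the sets $A(V)$ over all $j\ge4$ and $V\in\cN_{j,n}$, so its level is at most $e^{-n}$. Finally, \eqref{eq:transfer} lets us pass from $V$ to $W$, both in $P_V(A(V))$ and in $\beta_n^*(V)$.
\end{proof}

\begin{remark}[Superlinear exponents]
The last condition in the theorem holds if $W$ has rank greater than $r$ on $S\times S$ whenever $\lambda(S)>0$. To see this, let $F$ be the $(r+1)$st elementary symmetric function of the fourth powers of the eigenvalues. By Newton's identities it is a polynomial in the densities of the cycles $C_4,C_8,\ldots,C_{4r+4}$. Under the hypothesis, \eqref{eq:norm} shows that $F(G_n)=O(1/n)$ with probability at least $1-e^{-n}$. As $\omega_F(W)=0$, the claim follows from Lemma~\ref{lem:linear}.\brend
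\end{remark}

\section{Two families of alternatives}\label{sec:families}

We return to homogeneity and compare the optimal exponents with those of the omnibus test $T_3$ in~\cite{Gr}. With $\hat p=t(K_2,G_n)$, this test rejects if
\[
T_{3,n}=\frac{n^{3/2}F_0(G_n)}{4\sqrt2\,\hat p^{\,3}(1-\hat p)}
\]
exceeds the upper $\alpha$-quantile of the standard normal distribution. We put $T_{3,n}=0$ if $\hat p\in\{0,1\}$.

The first family consists of the alternatives that equal some $p\in(0,1)$ on a set $S\times S$ with $\lambda(S)=\omega(W)>0$. Here $\beta_n^*(W)\ge(1-\alpha)\omega(W)^n$. Since $F_0(G)\ge-C/n$ for all graphs, $T_3$ eventually accepts only within $B_n$. By~\eqref{eq:Bn} it is Hodges--Lehmann efficient on this family. This applies to the two-block models in~\cite{Gr} with within-block probability in $(0,1)$, where $\omega(W)$ is the size of the larger block. It also applies to the band graphons considered there, where $\omega(W)$ is the band width.

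The second family consists of smooth graphons on $[0,1]^2$ with values in $(0,1)$. Let $k(x)\ge1$ be the lowest order of a partial derivative of $W$ that does not vanish at $(x,x)$. We call $k=\sup_xk(x)$ the \emph{type} of $W$. By compactness, every nonconstant analytic graphon has finite type. For such alternatives the optimum is attained by a simple eigenvalue test, of the kind used in~\cite{BS}.

\begin{proposition}\label{prop:type}
If $W$ has finite type $k$ then $-\log\beta_n^*(W)\sim\frac1{2k}\,n\log n$. The test that accepts if $\min_q\|M-qJ\|\le5\sqrt n$ is Hodges--Lehmann efficient at $W$.
\end{proposition}

\begin{proof}
Choose $x$ with $k(x)=k$, and an interval $S\ni x$ of length $n^{-1/(2k)}$. With $p=W(x,x)$ we have $|W-p|\le Cn^{-1/2}$ on $S\times S$. Restricting all positions to $S$ gives $K(P_p,P_W)\le\frac1{2k}n\log n+O(n)$. The test in the statement has level at most $e^{-n}$ by~\eqref{eq:norm}. In view of Theorem~\ref{thm:stein} it is now enough to prove that, for $0<\rho\le1/2$ and any $C$,
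\begin{equation}\label{eq:cluster}
P_W\Bigl(\min_q\|M-qJ\|\le Cn^{1-\rho}\Bigr)\le\exp\Bigl(-\Bigl(\frac\rho k-o(1)\Bigr)n\log n\Bigr).
\end{equation}
Let $w=(W(U_i,U_j))_{i,j}$. By~\eqref{eq:norm}, apart from an event of probability $e^{-n\log n}$, the event in~\eqref{eq:cluster} implies $\|w-qJ\|\le n^{1-\rho}\log n$ for some $q$.

Divide $[0,1]$ into finitely many intervals $S$ such that, on each $S\times S$, some derivative $\partial_1^a\partial_2^bW$ with $1\le a+b\le k$ is bounded away from $0$. Put $m=\lceil n/\log n\rceil$ and $\ell=(n^{-\rho}\log^3n)^{1/k}$. Suppose that one of the intervals contains $k+1$ groups of $m$ positions, with distance at least $\ell$ between the groups. Choose $x_0,\ldots,x_a$ and $y_0,\ldots,y_b$ independently, with $x_s$ and $y_s$ uniform on group $s$. The divided difference
\[
\sum_{s,t}\frac{W(x_s,y_t)}{\prod_{s'\ne s}(x_s-x_{s'})\prod_{t'\ne t}(y_t-y_{t'})}
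\]
is a value of $\partial_1^a\partial_2^bW/(a!\,b!)$ on $S\times S$, so its mean is bounded away from $0$. This mean has the form $u^Twv$, with $|u|\,|v|\le(k+1)\ell^{-k}/m$. Moreover $u^TJv=0$, because divided differences annihilate constants. The mean is therefore at most $(k+1)/\log n$ in absolute value, a contradiction for large $n$.

Now go through each interval from the left, alternately taking a group of $m$ positions and skipping a stretch of length $\ell$. At most $k$ groups can be completed. Hence all but $Cm$ of the $n$ positions lie in at most $C$ cells of a grid with mesh $\ell$. This has probability at most $2^n(2/\ell)^{C}(C\ell)^{n-Cm}$, which proves~\eqref{eq:cluster}.
\end{proof}

The four-cycle test is already inefficient at the graphons
\[
W_\gamma(x,y)=\tfrac12+\gamma\bigl(x-\tfrac12\bigr)\bigl(y-\tfrac12\bigr),\qquad0<\gamma\le1,
\]
which have type $2$. The reason is the leading term of $T_{3,n}$ identified in~\cite{Gr}: a slightly too regular degree sequence can conceal an excess of four-cycles.

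\begin{proposition}\label{prop:T3}
{\rm(a)} For every $W$ of finite type, $e(T_3,W)\ge1/2$.

{\rm(b)} We have $-\log\beta_n(T_3,W_\gamma)\sim\frac18n\log n$, so that $e(T_3,W_\gamma)=1/2$.

{\rm(c)} For $\gamma<1/2$ the $p$-value of $T_3$ under $W_\gamma$ satisfies $-\log L_n\le\binom n2(C\gamma^2I(W_\gamma)+o_P(1))$, with an absolute constant $C$. Thus the local Bahadur efficiency, as $\gamma\to0$, is zero.
\end{proposition}

\begin{proof}
(a) Let $u=\one/\sqrt n$ and $\Pi=I-uu^T$. Acceptance implies $\tr M^4-(u^TMu)^4\le Cn^3$. Passing to diagonal blocks does not increase a Schatten norm, so $\tr M^4\ge(u^TMu)^4+\|\Pi M\Pi\|^4$. Also $\tr M^4\ge|Mu|^4\ge(u^TMu)^4+|\Pi Mu|^4$. Hence $\min_q\|M-qJ\|\le Cn^{3/4}$, and~\eqref{eq:cluster} applies with $\rho=1/4$.

(b) By the proof of (a), only a lower bound for the error is needed. Let $y_i=U_i-\frac12$ and $\ell=n^{-1/8}/\log n$. We condition on positions with $|y_i|\le\ell$ for all $i$ and $|\sum_iy_i|\le\ell\sqrt n$. These have probability at least $\frac23(2\ell)^n$, so it suffices to show that the conditional probability of acceptance is at least $e^{-Cn}$. Let $P$ be the conditional distribution and $X=M-E_PM$.

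First we show that $P(|X\one|^2\le\frac{15}{64}n^2)\ge e^{-Cn}$. Split the nodes into halves $V_1,V_2$, and put $s_i=\sum_{j\in V_1}X_{ij}$ for $i\in V_1$. Define a distribution $R$ as follows. Edges within the halves are generated as under $P$. Given these, the edge probability for $i\in V_1$, $j\in V_2$ is lowered by $s_i/(2n)$. Then $K(R,P)=O(n)$. Up to $O(1)$, the second moment of $(X\one)_i$ under $R$ is at most $\frac9{16}\cdot\frac n8+\frac n8$ for $i\in V_1$, and at most $\frac n4$ for $i\in V_2$. Thus $E_R|X\one|^2\le\frac{57}{256}n^2+O(n)$. Markov's inequality and~\eqref{eq:basic} give the claim.

Next, $E_P\tr X^4\le n^3/8+O(n^2)$, and $(\tr X^4)^{1/4}$ is a convex, $\sqrt2$-Lipschitz function of the edge indicators. By~\cite[Theorem 6.10]{BLM} it exceeds its mean by $n^{3/5}$ with probability at most $e^{-n^{6/5}/4}$. With probability at least $e^{-Cn}$ we therefore have both
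\[
|X\one|^2\le\tfrac{15}{64}n^2\qquad\text{and}\qquad\tr X^4\le n^3/8+o(n^3).
\]
On this event $\hat p=\frac12+O(n^{-1/2})$. Let $Y=M-\hat p(J-I)$ and $z=Y\one$. The off-diagonal entries of $Y$ are $\pm\frac12+o(1)$. Since $|y|^2=o(n^{3/4})$, we have $\tr Y^4\le n^3/8+o(n^3)$. The expected degrees are $(n-1)/2+o(\sqrt n)$ and $z$ is the centered degree vector, so $|z|\le|X\one|+o(n)$.

Let $Z_H$ be the sum, over all injective maps from the nodes of $H$, of the product of the entries of $Y$ along the edges. Write $P_j$ for the path on $j$ nodes and $2K_2$ for two disjoint edges. As $Z_{K_2}=0$, expanding the edge indicators around $\hat p$ gives, as in~\cite{Gr},
\[
n(n-1)(n-2)(n-3)F_0(G_n)=Z_{C_4}+4\hat pZ_{P_4}+2\hat p^2Z_{2K_2}+4(n-3)\hat p^2Z_{P_3}.
\]
Removing the walks with repeated nodes, we obtain
\begin{align*}
Z_{P_3}&=|z|^2-\tr Y^2\le-\bigl(\tfrac1{64}-o(1)\bigr)n^2,\\
Z_{2K_2}&=-4Z_{P_3}-2\tr Y^2=O(n^2),\\
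Z_{P_4}&=z^TYz-2\textstyle\sum_i(Y^2)_{ii}z_i-\tr Y^3+O(n^2)=O(n^{11/4}),\\
Z_{C_4}&=\tr Y^4-2\textstyle\sum_i(Y^2)_{ii}^2+O(n^2)\le o(n^3).
\end{align*}
Hence $F_0(G_n)\le-(\frac1{64}-o(1))/n$, and $T_3$ accepts for large $n$.

(c) The graphon $V(x,y)=\frac12+\gamma^2(x+y-1)$ has the same edge density as $W_\gamma$. By the Cauchy--Schwarz inequality,
\[
F_0(V)\ge t(P_3,V)^2-\tfrac1{16}\ge\gamma^4/24>(\gamma/12)^4=F_0(W_\gamma).
\]
So $n^{-3/2}T_{3,n}$ has a larger limit under $V$ than under $W_\gamma$. As the $p$-value decreases in the statistic, the bound~\eqref{eq:bahadur} for $V$ also applies under $W_\gamma$. Finally, $I(V)\le C\gamma^4$, whereas $I(W_\gamma)\ge\gamma^2/72$.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

For Lipschitz alternatives with values in $(0,1)$, ignorance of the graphon need not cost anything in the Bahadur or the Hodges--Lehmann exponent. On the rougher H\"older classes a loss is unavoidable. Counting four-cycles is enough for Hodges--Lehmann efficiency if the alternative contains a homogeneous block, but not in general.

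The test in Theorem~\ref{thm:efficient} is not a practical procedure, as it evaluates exponentially many likelihoods. The eigenvalue test is efficient at graphons of finite type, and we do not know whether any polynomial time test is efficient on the whole Lipschitz class. It would also be interesting to find the best efficiency at $W_\gamma$ that can be reached by counting subgraphs with a given number of nodes.

Our general Hodges--Lehmann results require alternatives that are bounded away from $0$ and $1$. Some condition of this kind is needed in Theorem~\ref{thm:entropy}, where the left hand side could otherwise be infinite. Finally, the hypotheses in Theorem~\ref{thm:lowrank} consist of product measures. A general null graphon, or the two-sample problem raised in~\cite{Gr}, would call for a version of the entropy inequality in which both measures are mixtures.

\end{document}
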